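# PHANTOM: A Phase-Weighted Approximate Newton Method for Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical risk minimization when $n$ samples in $\mathbb R^d$ are divided at random among $m$ workers. In the GIANT method of Wang, Roosta-Khorasani, Xu, and Mahoney, the workers compute Newton directions from their local Hessians and the driver averages them. With $s\gtrsim\mu d\,\eta^{-2}\log(md/\delta)$ samples per worker, where $\mu$ is the coherence and $\delta$ the failure probability, GIANT contracts the error by $\eta/\sqrt m+\eta^2$ per iteration. Later debiasing methods reduce the second term.

We show that the factor $O(\eta^2/\sqrt m)$, which is smaller than both terms, is attainable with the same communication and the same order of local work. Each worker multiplies its samples by random complex weights whose law depends only on $s$. Our precise contraction factor is
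$$O\Big(\frac{\mu d}{s}\Big(\sqrt{\frac{\log(d/\delta)}{m}}+\frac{\log(d/\delta)}{m}\Big)\Big).$$
We prove a matching lower bound, logarithms included, for every rule that approximates the Newton direction by a plain average of local directions.

## 1 Introduction

When a training set is spread over many machines, the running time of an optimizer is often governed by how many times the machines must communicate. Newton's method needs few iterations, but each one requires the transmission of $d\times d$ matrices. GIANT [1] avoids this cost. Every worker applies the inverse of its own Hessian to the global gradient, and only the resulting vectors are averaged.

Averaging removes noise and leaves bias. The inverse of a local Hessian overestimates the true inverse by a relative amount that can be of order $\mu d/s$, however many workers there are. When the data set grows and each worker's memory stays fixed, GIANT therefore stops improving.

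We propose a PHase-weighted Approximate NewTOn Method (PHANTOM) that overcomes this limit. It corrects the bias to all relevant orders at once, and its first-order errors sum to exactly zero over a partition of the data. The remaining error is an average of $m$ nearly centered second-order terms.

Sections 1.1 and 1.2 discuss earlier work and list our results. Section 2 fixes the setting, Section 3 derives the method, and Section 4 states the guarantees. All proofs are in the appendices.

### 1.1 Related Work

On quadratic problems, GIANT coincides with DANE [2]. DiSCO [3] and accelerated variants of DANE [4, 5] allow smaller local samples, at the price of a polynomial dependence on the condition number. Hessian-learning methods [6] obtain fast local rates by transmitting curvature information over many rounds. These guarantees concern other regimes than ours.

The closest work is on *inversion bias*.

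- Dereziński and Mahoney [7] remove the bias by weighting the workers with determinants. Their finite-sample bound requires $s\gtrsim\mu d^2$.
- Niu, Liao, Ling, and Mahoney [8] rescale the sampled rows using global leverage scores, which reduces the bias to $\tilde O((\mu d/s)^{3/2})$.
- Liu and Schäfer [9] cancel any fixed number of bias terms by bootstrap or extrapolation. Their constants depend on the order and on the problem.
- Surrogate and sparse sketches [10, 11, 12] have little or no bias, but they are built with access to the whole data matrix.
- Shrinkage and filtering corrections assume a random design [13], or that every worker can apply the full Hessian [14, 15].

Table 1 compares the bounds for uniformly sampled local data. The earlier analyses treat the workers' samples as independent, so even an exact removal of the bias leaves the sampling error $\sqrt{u/m}$, where $u=\mu d/s$. On a true partition that term disappears from GIANT's error, but the bias $u$ remains (Section 3.1).

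**Table 1.** Contraction factor per iteration for ridge regression, with $u=\mu d/s$. Constants and logarithms are omitted. The entry for [8] is their bias bound plus the sampling error.

| Method | Local sample size | Contraction factor |
|---|---|---|
| GIANT [1] | $\mu d$ | $\sqrt{u/m}+u$ |
| Determinantal averaging [7] | $\mu d^2$ | $\sqrt{du/m}$ |
| Leverage-corrected sampling [8] | $\mu d$ | $\sqrt{u/m}+u^{3/2}$ |
| **PHANTOM** (Theorem 2) | $\mu d$ | $u/\sqrt m$ |
| Lower bound for one averaging step (Theorem 7) | $\mu d$ | $u/\sqrt m$ |

Our construction draws on several known ideas. U-statistics [16] are unbiased for powers of a mean, and LiSSA [17] estimates an inverse Hessian by estimating the terms of its Neumann series without bias. Chang and Kuchibhotla [18] use U-statistics of growing order to debias scalar functionals of i.i.d. data, including bilinear forms of a precision matrix. Stefanski [19] debiases analytic functions of a Gaussian mean by a complex-variable argument that amounts to adding imaginary noise. Our weights play a similar role for arbitrary data, and their joint density is a classical Riesz product. We have not found these weights, or the rate $u/\sqrt m$, in the literature.

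The proofs use the creation–annihilation decomposition of quantum probability [20], the Ahlswede–Winter method [21], and Ingster's second-moment method for mixtures [22].

### 1.2 Contributions

- For quadratic objectives, we improve GIANT's factor $\eta/\sqrt m+\eta^2$ to $O(\eta^2/\sqrt m)$. The sample-size condition is the same up to an absolute constant, and the bound holds for an actual partition of the data.
- For general smooth objectives, the same factor governs local linear-quadratic convergence. Under a per-sample smoothness condition that covers logistic regression, one partition and one draw of the weights serve for all iterations.
- The local problems can be solved with the same order of Hessian-vector products as in GIANT. There is no new tuning parameter.
- No plain average of local directions has a smaller worst-case error, up to an absolute constant.

The paper is theoretical. We do not optimize constants and we report no experiments.

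## 2 Problem Formulation

Given $x_1,\dots,x_n\in\mathbb R^d$, convex twice continuously differentiable losses $\ell_j$, and $\gamma\ge0$, we minimize
$$f(w)=\frac1n\sum_{j=1}^n\ell_j(w^Tx_j)+\frac\gamma2\|w\|_2^2 .$$
We assume that $f$ is strongly convex. Its minimizer is $w^\star$, and $\Delta_t=w_t-w^\star$ is the error of the $t$-th iterate.

Let $n=ms$. Worker $i$ holds the samples indexed by $\mathcal J_i$, where $(\mathcal J_1,\dots,\mathcal J_m)$ is a uniformly random partition of $[n]$ into sets of size $s$. The data themselves are deterministic.

For a matrix, $\|\cdot\|$ is the spectral norm and $\operatorname{Re}$ is the entrywise real part. We write $\|v\|_H=\|H^{1/2}v\|_2$ and $(s)_k=s(s-1)\cdots(s-k+1)$. The letters $c,C,C',C_0,C_1,\dots$ denote positive absolute constants. Within the proofs, $c$ and $C$ may change from line to line.

## 3 Algorithm Description

### 3.1 Gradient and Hessian

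Fix the current point $w$. As in GIANT, all workers receive the exact gradient $g=\nabla f(w)$. Define the per-sample, global, and local Hessians
$$Z_j=\ell_j''(w^Tx_j)\,x_jx_j^T+\gamma I,\qquad H=\frac1n\sum_{j=1}^nZ_j,\qquad \tilde H_i=\frac1s\sum_{j\in\mathcal J_i}Z_j .$$

To see what must be corrected, choose coordinates in which $H=I$, and put $Y_i=\tilde H_i-I$. The sets $\mathcal J_i$ form a partition, so $\sum_iY_i=0$. GIANT's approximate inverse is therefore
$$\frac1m\sum_i\tilde H_i^{-1}=I+\frac1m\sum_iY_i\tilde H_i^{-1}Y_i .$$
The error terms are positive semidefinite and cannot cancel. For example, if $\gamma=0$ and all samples have the same leverage, then $\mathbb EY_i^2=\frac{n-s}{n-1}\cdot\frac{d-1}{s}I$.

### 3.2 Phase-Weighted Local Directions

Worker $i$ draws the following independent random variables:

- for each $j\in\mathcal J_i$, a weight $\omega_j=2e^{\mathrm i\theta_j}$, where $\theta_j$ has density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$;
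- a normalizer $G_i$ with the Gamma distribution of shape $s+1$ and scale $1$.

Direct integration gives
$$\mathbb E\,\omega_j=1,\qquad \mathbb E\,\omega_j^k=0\quad(k\ge2),\qquad \mathbb E\,G_i^{-k}=\frac1{(s)_k}\quad(0\le k\le s).\tag{1}$$
The *phase-weighted Hessian* is the complex symmetric matrix
$$B_i=\frac1{G_i}\sum_{j\in\mathcal J_i}\omega_jZ_j .$$
When $B_i^k$ is expanded, every term with a repeated index has mean zero by (1). Hence
$$\mathbb E\big[B_i^k\,\big|\,\mathcal J_i\big]=\frac1{(s)_k}\sum_{\substack{j_1,\dots,j_k\in\mathcal J_i\\ \text{distinct}}}Z_{j_1}\cdots Z_{j_k}\qquad(1\le k\le s).\tag{2}$$
Repeated indices are the source of inversion bias. Identity (2) says that a single random matrix removes them, in expectation, from all powers up to $s$.

Worker $i$ returns the vector $\Phi_ig$, where
$$\Phi_i=\operatorname{Re}\Big[B_i^{-1}+\tilde H_i^{-1}(B_i-\tilde H_i)\tilde H_i^{-1}\Big].\tag{3}$$
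We set $\Phi_i=0$ if an inverse fails to exist. The second term in (3) is a control variate. It has mean zero given $\mathcal J_i$, and it cancels the first-order noise of the weights. The matrix $\Phi_i$ is real and symmetric.

### 3.3 The PHANTOM Direction

The driver averages the local directions and takes a unit step:
$$w_{t+1}=w_t-\Phi\,\nabla f(w_t),\qquad \Phi=\frac1m\sum_{i=1}^m\Phi_i ,$$
with all matrices evaluated at $w_t$.

In coordinates where $H=I$, we will show that $\Phi_i=I-Y_i+R_i$, where $R_i$ is of second order and almost centered. The terms $Y_i$ cancel exactly, and averaging reduces the terms $R_i$ by a factor $\sqrt m$.

### 3.4 Time and Communication Complexities

An iteration uses two Broadcast and two Reduce operations on real $d$-vectors, exactly as GIANT does. Complex numbers never leave a worker.

With direct solvers, evaluating $\Phi_ig$ costs $O(sd^2+d^3)$. A product with $B_i$ or $\tilde H_i$ costs $O(sd)$ and does not require forming either matrix. Proposition 6 bounds the number of products needed.

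## 4 Theoretical Analysis

We first bound the error of the direction. Sections 4.1–4.3 turn this bound into convergence rates, Section 4.4 shows that it is optimal, and Section 4.5 gives a consequence for sketching.

**Definition 1 (Coherence).** The row coherence of a rank-$d$ matrix $A\in\mathbb R^{n\times d}$ with rows $a_j^T$ is $\mu=\frac nd\max_ja_j^T(A^TA)^{-1}a_j$. The *Hessian spread* at $w$ is
$$\nu=\max_j\|H^{-1/2}Z_jH^{-1/2}\|\ge1 .$$

**Remark 1.** Let $a_j=\ell_j''(w^Tx_j)^{1/2}x_j$, as in [1]. Then $a_ja_j^T\preceq\frac{\mu d}nA^TA$, so $\nu\le\mu d$. Also $\nu\le1+\max_ja_j^TH^{-1}a_j$, which can be far smaller than $d$ when $\gamma>0$.

Throughout, $\delta\in(0,\frac14]$ and $\lambda=\log(d/\delta)$.

**Theorem 1.** *There are absolute constants $C_0$ and $C$ with the following property. Fix $w$, and let $\nu$ be the Hessian spread at $w$. Suppose that*
$$s\ge C_0\,\nu\log\frac{md}\delta .\tag{4}$$
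*Then, with probability at least $1-\delta$ over the partition and the weights,*
$$\big\|H^{1/2}\Phi H^{1/2}-I\big\|\le\alpha,\qquad\text{where}\quad\alpha=C\,\frac\nu s\Big(\sqrt{\frac\lambda m}+\frac\lambda m\Big)\le\frac14 .\tag{5}$$

### 4.1 Quadratic Loss

Let $f(w)=\frac1{2n}\|Xw-y\|_2^2+\frac\gamma2\|w\|_2^2$. The Hessian $H$ is constant, and we denote its condition number by $\kappa$. The partition and the weights are drawn once.

**Theorem 2.** *Assume (4), and let $\alpha$ be as in (5). With probability at least $1-\delta$, for all $w_0$ and all $t$,*
$$\|\Delta_t\|_H\le\alpha^t\|\Delta_0\|_H\qquad\text{and}\qquad\|\Delta_t\|_2\le\alpha^t\sqrt\kappa\,\|\Delta_0\|_2 .$$

**Remark 2.** Theorem 1 of [1] assumes $s\ge3\mu d\,\eta^{-2}\log(md/\delta)$ and states the second inequality for GIANT with $\alpha=\eta/\sqrt m+\eta^2$. Under the same assumption, with $\eta^2\le3/C_0$, Theorem 2 gives
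$$\alpha\le C\,\eta^2/\sqrt m .$$
At the smallest sample size allowed by (4), with $\nu=\mu d$, GIANT's bound is a constant and ours is $O(m^{-1/2})$.

For every $m$ allowed by (4), we also have $\alpha=O(\sqrt{\mu d\lambda/n})$. The denominator $\log(n/(\mu dm))$ in GIANT's iteration count is thus replaced by one of order $\log(n/(\mu d\lambda))$, which does not deteriorate as workers are added.

### 4.2 General Smooth Loss

Write $H_t=\nabla^2f(w_t)$ and $H^\star=\nabla^2f(w^\star)$. Let $\kappa_t$ be the condition number of $H_t$. Our first result uses the smoothness assumption of [1].

**Assumption 1.** $\|\nabla^2f(w)-\nabla^2f(w')\|\le L\|w-w'\|_2$ for all $w,w'$.

**Theorem 3.** *Let Assumption 1 hold, and let $w_t$ be independent of the partition and the weights. Assume (4) at $w_t$, and let $\alpha$ be as in (5). With probability at least $1-\delta$,*
$$\|\Delta_{t+1}\|_2\le\alpha\sqrt{\kappa_t}\,\|\Delta_t\|_2+\frac{L}{\sigma_{\min}(H_t)}\|\Delta_t\|_2^2 .$$

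If the partition is reused, later iterates depend on it. A per-sample condition handles this dependence.

**Assumption 2.** There is $\Gamma>0$ such that, for all $j$ and all $w$ with $\varrho=\|w-w^\star\|_{H^\star}\le1/\Gamma$,
$$\pm\big(Z_j(w)-Z_j(w^\star)\big)\preceq\Gamma\varrho\,\big(Z_j(w^\star)+H^\star\big).$$

If every $Z_j$ is $\bar L$-Lipschitz, this holds with $\Gamma=\bar L\,\sigma_{\min}(H^\star)^{-3/2}$. For logistic regression, the inequality $|\ell_j'''|\le\ell_j''$ gives $\Gamma=2\max_j\|x_j\|_{(H^\star)^{-1}}$.

**Theorem 4.** *Let Assumption 2 hold. Assume (4) at $w^\star$ only, and let $\alpha$ be as in (5). Draw the partition and the weights once. There is an absolute constant $C'$ such that, with probability at least $1-\delta$, every run with $\|\Delta_0\|_{H^\star}\le1/(4C'\Gamma)$ satisfies*
$$\|\Delta_{t+1}\|_{H^\star}\le\alpha\|\Delta_t\|_{H^\star}+C'\Gamma\|\Delta_t\|_{H^\star}^2\qquad\text{for all }t .$$

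### 4.3 Inexact Solutions to Local Sub-Problems

Suppose worker $i$ returns a vector $p_i'$ with
$$\|p_i'-\Phi_ig\|_{\tilde H_i}\le\frac{\epsilon_0}2\,\|\tilde H_i^{-1}g\|_{\tilde H_i},\qquad 0<\epsilon_0\le\tfrac14 .\tag{6}$$

**Theorem 5.** *Under (6), Theorems 2, 3, and 4 hold with $\alpha+\epsilon_0$ in place of $\alpha$.*

**Proposition 6.** *On the events of those theorems, each worker can achieve (6) using $O(\sqrt{\kappa_t}\log(1/\epsilon_0))$ products with $\tilde H_i$ and $B_i$.*

This is the same order as GIANT's conjugate gradient (CG) count for the same tolerance. Choosing $\epsilon_0=\alpha$ preserves our rate.

### 4.4 Optimality

Consider least squares with $\gamma=0$, so that $H=\frac1nX^TX$.

**Definition 2.** An *averaging rule* outputs
$$p(g)=\frac1m\sum_{i=1}^m\phi_i(X_{\mathcal J_i},g,\zeta).$$
Here the $\phi_i$ are arbitrary measurable maps into $\mathbb R^d$, and $\zeta$ is a shared random seed independent of the data and the partition. The rule is *$(\alpha,\delta)$-accurate on $X$* if, with probability at least $1-\delta$,
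$$\|p(g)-H^{-1}g\|_H\le\alpha\|H^{-1}g\|_H\qquad\text{for all }g .$$

GIANT and PHANTOM are averaging rules, and Theorem 1 says that PHANTOM is $(\alpha,\delta)$-accurate. Any locally computed shrinkage, jackknife, or bootstrap correction also gives an averaging rule.

**Theorem 7.** *There are absolute constants $c$ and $C$ with the following property. Let $m\ge2$, $\mu\ge8$, $\delta\le10^{-5}$, $m\lambda\ge C$, and $s\ge6\mu d\lambda$. If an averaging rule is $(\alpha,\delta)$-accurate on every rank-$d$ matrix $X\in\mathbb R^{n\times d}$ of coherence at most $\mu$, then*
$$\alpha\ge c\,\frac{\mu d}s\Big(\sqrt{\frac\lambda m}+\frac\lambda m\Big).$$

**Remark 3.** Theorem 7 concerns one averaging step in which each worker uses its own rows and $g$. It does not cover nonlinear aggregation, such as the ratio in [7], or protocols that carry information between iterations.

### 4.5 Inversion Bias under Independent Sampling

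The weights also apply to sampling with replacement from any distribution, including leverage score sampling.

**Proposition 8.** *Let $Z_1,\dots,Z_s$ be i.i.d. real symmetric matrices with mean $H\succ0$ and $0\preceq Z_j\preceq\nu H$. Let $B=G^{-1}\sum_j\omega_jZ_j$, with weights as in Section 3.2. If $s\ge C\nu\log(2d)$, there is an event $\mathcal G$ of probability at least $1-e^{-cs/\nu}$ such that*
$$\big\|H^{1/2}\,\mathbb E[B^{-1}\mid\mathcal G]\,H^{1/2}-I\big\|\le e^{-cs/\nu}.$$

Thus $O(\nu\log(2d/\epsilon))$ samples give bias $\epsilon$. The sample size in [8] grows like $\epsilon^{-2/3}$.

## 5 Conclusions and Future Work

Random complex weights reduce the error of an averaged Newton direction from order $\mu d/s$ to order $\mu d/(s\sqrt m)$, up to logarithms, without additional communication. The resulting bound is optimal among averaging rules.

Our analysis needs each local Hessian to be a constant-factor approximation of the global one, and it says nothing about smaller local samples. It also remains open whether general multi-round protocols with the same message size can converge faster. Finally, the weights increase the variance by a constant factor, so experiments are needed to find the number of workers at which PHANTOM overtakes GIANT in practice.

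## Appendix A. Proof of the Main Results

Section A.1 collects notation and standard tools. Sections A.2 and A.3 state four lemmas, and Section A.4 derives the upper bounds from them. Appendices B–D prove the longer lemmas, and Appendix E proves the lower bound.

### A.1 Notation

Replacing each $Z_j$ by $H^{-1/2}Z_jH^{-1/2}$ replaces $\Phi_i$ by $H^{1/2}\Phi_iH^{1/2}$. We may therefore work in *normalized coordinates*, where
$$\frac1n\sum_jZ_j=I,\qquad 0\preceq Z_j\preceq\nu I .$$

For a random vector $F$, let $\|F\|_{L^2}=(\mathbb E\|F\|_2^2)^{1/2}$. Any random matrix $A$ satisfies $\|\mathbb EA\|\le\sup_v\|Av\|_{L^2}$, where $v$ ranges over deterministic unit vectors. We use three standard facts.

**(F1) Matrix Bernstein** [23, Theorem 1.6]. Let $X_l$ be independent centered complex $d\times d$ matrices with
$$\|X_l\|\le\beta,\qquad\Big\|\sum_l\mathbb EX_l^*X_l\Big\|\le\sigma^2,\qquad\Big\|\sum_l\mathbb EX_lX_l^*\Big\|\le\sigma^2.\tag{7}$$
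Then $\mathbb P(\|\sum_lX_l\|\ge z)\le2d\exp\big(-\frac{z^2/2}{\sigma^2+\beta z/3}\big)$.

**(F2) Matrix Chernoff without replacement** [24, Theorem 2.2]. Let $M$ be the mean of the normalized $Z_j$ over a uniformly random $N$-subset of $[n]$. For $0<\tau<1$,
$$\mathbb P(\|M-I\|>\tau)\le2d\,e^{-N\tau^2/(3\nu)} .$$

**(F3) Gamma variables.** Let $G$ have shape $r+1$ and scale $1$, and let $T=r/G$. Since $G$ is a sum of $r+1$ independent exponentials, Bernstein's inequality gives $\mathbb P(|G-r-1|>z)\le2e^{-c\min(z^2/r,\,z)}$. Hence
$$\mathbb P\big(|T-1|>\tfrac1{16}\big)\le Ce^{-cr},\qquad\|G-r\|_{L^p}\le C(\sqrt{pr}+p).$$
For integers $1\le k\le r/8$, (1) gives $\|1/G\|_{L^{4k}}\le2/r$. By Hölder's inequality, $\|T-1\|_{L^{2k}}\le C\sqrt{k/r}$.

### A.2 Analysis of a Single Worker

Fix a *population* $\mathcal P\subseteq[n]$ whose size $N$ is a multiple of $s$. Assume that its mean $M=\frac1N\sum_{j\in\mathcal P}Z_j$ satisfies $\|M-I\|\le\tau\le\frac1{16}$.

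For $r\in\{s,N\}$, let $\mathcal J$ be a uniformly random $r$-subset of $\mathcal P$. Draw weights $\omega_j$ and a normalizer $G$ of shape $r+1$, and set
$$T=\frac rG,\qquad Y=\frac1r\sum_{j\in\mathcal J}Z_j-I,\qquad E=\frac1G\sum_{j\in\mathcal J}\omega_jZ_j-I .$$
We write $E_{(r)}$ when the sample size matters. A *word* of length $k$ is a product of $k$ factors from $\{Y,E,\bar E\}$, where the bar denotes entrywise conjugation. The *good event* is
$$\mathcal G=\big\{\|Y\|\le\tfrac14,\ \|E\|\le\tfrac14,\ T\le2\big\}.$$

The first lemma says that, in expectation, one worker behaves as if it held the whole population.

**Lemma 9.** *We have $\mathbb E[E\mid\mathcal J]=Y$. Moreover, $\mathbb E\,E_{(s)}^k=\mathbb E\,E_{(N)}^k$ for $1\le k\le s$.*

*Proof.* The first claim is (2) with $k=1$. For the second, a given tuple of $k$ distinct indices of $\mathcal P$ lies in $\mathcal J$ with probability $(r)_k/(N)_k$. Averaging (2) over $\mathcal J$ gives
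$$\mathbb E\,(I+E_{(r)})^k=\frac1{(N)_k}\sum_{\substack{j_1,\dots,j_k\in\mathcal P\\\text{distinct}}}Z_{j_1}\cdots Z_{j_k}.$$
The right side does not depend on $r$. The binomial theorem finishes the proof. ∎

The next moment bound has no dimension factor, which is what yields the exact logarithms in (5).

**Lemma 10.** *There is an absolute constant $C_1\ge1$ such that every word $\Pi$ of length $k\le r/(8\nu)$ and every unit vector $v$ satisfy*
$$\|\Pi v\|_{L^2}\le\Big(C_1\big(\sqrt{k\nu/r}+\tau\big)\Big)^k .$$
*Moreover, $\mathbb P(\mathcal G^c)\le Cd\,e^{-cr/\nu}$.*

Now take $r=s$. On $\mathcal G$, define $R$ by writing the worker's matrix (3) as $I-Y+R$. Let $D=R$ on $\mathcal G$ and $D=0$ otherwise. Put
$$\Lambda=\log\frac{md}\delta,\qquad\tau^2=\frac{6\nu}n\log\frac{8md}\delta,\qquad\text{so that}\qquad\frac\nu n\le\tau^2\le\frac{15\nu\Lambda}n .\tag{8}$$
Under (4) we have $\tau^2\le15/C_0$, so $\tau\le\frac1{16}$ when $C_0$ is large.

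**Lemma 11.** *Assume (4) with $C_0$ large enough. Let $N\ge n/2$, and let $\tau$ be as in (8). Then $\mathbb P(\mathcal G^c)\le\delta/(4m^2)$, and there is an absolute constant $C_2$ such that*
$$\|\mathbb ED\|\le C_2\tau^2,\qquad\|\mathbb ED^p\|\le\big(C_2(p\nu/s+\tau^2)\big)^p\quad\text{for all integers }p\ge2 .$$

### A.3 Analysis of Averaging

The workers are dependent, so we reveal them one at a time.

**Lemma 12.** *Let $D_1,\dots,D_h$, with $h\le m$, be bounded real symmetric $d\times d$ matrices adapted to a filtration. Suppose that, for some $a,b>0$, almost surely*
$$\|\mathbb E_{i-1}D_i\|\le b,\qquad\|\mathbb E_{i-1}D_i^p\|\le(ap+b)^p\quad(p\ge2).$$
*Then, with probability at least $1-\delta/4$,*
$$\Big\|\sum_{i=1}^hD_i\Big\|\le2bm+Ca\big(\sqrt{m\lambda}+\lambda\big).$$

### A.4 Completing the Proofs

**Proof of Theorem 1.** Let $Y_i$, $R_i$, and $\mathcal G_i$ be the objects of Section A.2 for worker $i$. Reveal the samples and weights of workers $1,\dots,\lceil m/2\rceil$ in order.

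Given the past, $\mathcal J_i$ is a uniformly random $s$-subset of
$$\mathcal P_i=[n]\setminus(\mathcal J_1\cup\dots\cup\mathcal J_{i-1}).$$
This population has size $(m-i+1)s\ge n/2$. Let $\mathcal A_i$ be the event that its mean is within $\tau$ of $I$, with $\tau$ as in (8). The event $\mathcal A_i$ is determined by the past.

Unconditionally, $\mathcal P_i$ is a uniformly random subset of its size. By (F2) and Lemma 11,
$$\mathbb P(\mathcal A_i^c)\le\frac\delta{4m},\qquad\mathbb P(\mathcal A_i\cap\mathcal G_i^c)\le\frac\delta{4m}.$$

Let $D_i=R_i$ on $\mathcal A_i\cap\mathcal G_i$, and $D_i=0$ otherwise. By Lemma 11, these matrices satisfy the hypotheses of Lemma 12 with $a=C_2\nu/s$ and $b=C_2\tau^2$.

The workers are exchangeable. The same argument therefore applies to the other $\lfloor m/2\rfloor$ workers, with a filtration that reveals them first.

A union bound shows that, with probability at least $1-\delta$, all events $\mathcal A_i\cap\mathcal G_i$ occur and the conclusion of Lemma 12 holds for both groups. Since $\sum_iY_i=0$, on this event
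$$\|\Phi-I\|=\Big\|\frac1m\sum_{i=1}^mR_i\Big\|\le4C_2\tau^2+C\,\frac\nu s\Big(\sqrt{\frac\lambda m}+\frac\lambda m\Big).$$
Finally, $\log m\le\sqrt m$ and $\lambda\ge1$, so (8) gives
$$\tau^2\le15\,\frac\nu s\cdot\frac{\lambda+\log m}m\le15\,\frac\nu s\Big(\frac\lambda m+\sqrt{\frac\lambda m}\Big).$$
This proves the bound in (5). Increasing $C_0$ ensures $\alpha\le\frac14$. ∎

In the proofs of Theorems 2–5 and Proposition 6, we work on the event just constructed. In particular, every $\mathcal G_i$ occurs.

**Proof of Theorem 2.** The gradient is $H\Delta_t$, so
$$H^{1/2}\Delta_{t+1}=(I-H^{1/2}\Phi H^{1/2})\,H^{1/2}\Delta_t .$$
Apply (5) $t$ times. Converting to the Euclidean norm costs a factor $\sqrt\kappa$. ∎

**Proof of Theorem 3.** Let $g=\nabla f(w_t)$ and $e=\Delta_t-H_t^{-1}g$. Since $g=\int_0^1\nabla^2f(w^\star+z\Delta_t)\Delta_t\,dz$, Assumption 1 gives $\|H_te\|_2\le\frac L2\|\Delta_t\|_2^2$. By (5),
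$$\|\Delta_{t+1}\|_{H_t}\le\|e\|_{H_t}+\alpha\|H_t^{-1}g\|_{H_t}\le\alpha\|\Delta_t\|_{H_t}+(1+\alpha)\frac{L\|\Delta_t\|_2^2}{2\sqrt{\sigma_{\min}(H_t)}} .$$
Divide by $\sqrt{\sigma_{\min}(H_t)}$ and use $\alpha\le1$. ∎

**Proof of Theorem 4.** Apply Theorem 1 at $w^\star$, and use coordinates in which $H^\star=I$. Let $\Delta=w-w^\star$, and suppose $\varrho=\|\Delta\|_2\le1/(800\Gamma)$.

For real coefficients with $|c_j|\le1/s$, Assumption 2 gives
$$\Big\|\sum_{j\in\mathcal J_i}c_j\big(Z_j(w)-Z_j(w^\star)\big)\Big\|\le\Gamma\varrho\,\|\tilde H_i(w^\star)+I\|\le\tfrac94\Gamma\varrho .$$
On $\mathcal G_i$ we have $|\omega_j|/G_i\le4/s$. Treating real and imaginary parts separately, we see that $\tilde H_i(w)$ and $B_i(w)$ differ from their values at $w^\star$ by at most $18\Gamma\varrho$. Therefore
$$\|\tilde H_i(w)-I\|\le\tfrac3{11},\qquad\|B_i(w)-I\|\le\tfrac3{11}.\tag{9}$$

On the set (9), the expression (3) is a Lipschitz function of $(\tilde H_i,B_i)$ with an absolute constant. Hence $\|\Phi(w)-I\|\le\alpha+C\Gamma\varrho$ for all such $w$ simultaneously.

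Averaging Assumption 2 over $j$ gives $\|\nabla^2f(w)-I\|\le2\Gamma\varrho$. Integrating along the segment from $w^\star$ to $w$ gives $\|g-\Delta\|_2\le\Gamma\varrho^2$. Thus
$$\|\Delta-\Phi(w)g\|_2\le\Gamma\varrho^2+(\alpha+C\Gamma\varrho)(\varrho+\Gamma\varrho^2)\le\alpha\varrho+C'\Gamma\varrho^2,$$
where we take $C'\ge200$. If $\varrho\le1/(4C'\Gamma)$, the right side is at most $(\alpha+\frac14)\varrho\le\varrho$. The claim follows by induction on $t$. ∎

**Proof of Theorem 5.** Normalize by $H$, $H_t$, or $H^\star$, as appropriate. In each case (9) holds, so $\tilde H_i\succeq\frac12I$. Then (6) implies $\|p_i'-\Phi_ig\|_2\le\epsilon_0\|g\|_2$, and the same bound holds for the average.

The three preceding proofs use the direction only through a bound on $\|\Phi g-g\|_2$, and they remain valid for $\alpha\le\frac12$. They therefore go through with $\alpha+\epsilon_0$. ∎

**Proof of Proposition 6.** Started at zero, CG solves a system in $\tilde H_i$ to relative error $\epsilon$ in the $\tilde H_i$-norm with $O(\sqrt{\kappa(\tilde H_i)}\log(2/\epsilon))$ products. Complex right-hand sides are split into real and imaginary parts. By (9), $\kappa(\tilde H_i)=O(\kappa_t)$.

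For the analysis, use coordinates in which $\tilde H_i=I$. There (9) gives $\|B_i-I\|\le\frac{6/11}{8/11}=\frac34$.

To approximate $B_i^{-1}g$, start from $x=0$. Repeatedly add to $x$ a CG solution of $\tilde H_iy=g-B_ix$ with relative error $\frac1{14}$. Each step multiplies the error by at most $\frac34+\frac1{14}\cdot\frac74=\frac78$. The initial error is at most $4\|g\|_2$, so $O(\log(1/\epsilon_0))$ steps reduce it to $\frac{\epsilon_0}4\|g\|_2$.

For the control variate, use two successive CG solves with relative error $\epsilon=\epsilon_0/12$. The resulting error is at most $\frac34\epsilon(2+\epsilon)\|g\|_2\le\frac{\epsilon_0}4\|g\|_2$. Adding the two vectors and taking the real part gives (6). ∎

**Proof of Proposition 8.** Normalize so that $H=I$, and define $E=B-I$ and $\mathcal G$ as in Section A.2. By (2) and independence, $\mathbb EB^k=I$ for $k\le s$. Hence $\mathbb EE^k=0$ for $1\le k\le s$.

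The proof of Lemma 10 applies with $\tau=0$, and no blocks are needed because the samples are already independent. Let $K=\lfloor s/(16C_1^2\nu)\rfloor$, so that $\|E^kv\|_{L^2}\le4^{-k}$ for $k\le K$. The Neumann series gives
$$\mathbb E\big[(B^{-1}-I)\mathbf 1_{\mathcal G}\big]=-\sum_{k=1}^K\mathbb E\big[(-E)^k\mathbf 1_{\mathcal G^c}\big]+\sum_{k>K}\mathbb E\big[(-E)^k\mathbf 1_{\mathcal G}\big].$$
By Cauchy–Schwarz, the norm is at most $\mathbb P(\mathcal G^c)^{1/2}+4^{-K}$. Now use $\mathbb P(\mathcal G^c)\le Cde^{-cs/\nu}$ and the hypothesis on $s$, and divide by $\mathbb P(\mathcal G)$. ∎

## Appendix B. Proof of Lemma 10 (Moments of Words)

**Step 1: reduction to independent samples.** Since $r$ divides $N$, we can generate $\mathcal J$ in two stages. First split $\mathcal P$ uniformly at random into $r$ blocks of equal size. Then pick one index $j_l$ uniformly from each block, independently. By symmetry, the resulting set is a uniformly random $r$-subset.

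Condition on the blocks and on $G$. The pairs $\xi_l=(j_l,\omega_{j_l})$ are independent, and $\frac1r\sum_l\mathbb EZ_{j_l}=M$. Each of $Y$, $E$, and $\bar E$ has the form
$$T'S+T'(M-I)+(T'-1)I,\qquad S=\sum_{l=1}^rX_l,\qquad X_l=\frac1r\big(\chi_lZ_{j_l}-\mathbb EZ_{j_l}\big).\tag{10}$$
Here $(T',\chi_l)$ is $(1,1)$, $(T,\omega_{j_l})$, or $(T,\bar\omega_{j_l})$, respectively.

The $X_l$ are centered and satisfy $\|X_l\|\le3\nu/r$. Since $Z_j^2\preceq\nu Z_j$, both $\sum_l\mathbb EX_l^*X_l$ and $\sum_l\mathbb EX_lX_l^*$ are at most $\frac{4\nu}rM$. So (7) holds with
$$\beta=3\nu/r,\qquad\sigma=3\sqrt{\nu/r}.$$

If $|T-1|\le\frac1{16}$ and $\|S\|\le\frac1{16}$ for both $Y$ and $E$, then $\mathcal G$ occurs by (10). Facts (F1) and (F3) now give the bound on $\mathbb P(\mathcal G^c)$.

**Step 2: multiplication by $S$.** Say that a $\mathbb C^d$-valued function of $(\xi_1,\dots,\xi_r)$ has *degree at most $k$* if it is a sum of square-integrable functions that each depend on at most $k$ coordinates. Multiplication by $S$ raises the degree by at most one. We claim that
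$$\|SF\|_{L^2}\le(2\sqrt k\,\sigma+k\beta)\|F\|_{L^2}\qquad\text{if $F$ has degree at most }k-1 .\tag{11}$$

Let $P_l$ denote expectation over $\xi_l$, and let $Q_l=1-P_l$. These are commuting orthogonal projections on $L^2$. They give the orthogonal Hoeffding decomposition $F=\sum_AF_A$, where $F_A=\prod_{l\in A}Q_l\prod_{l\notin A}P_l\,F$. If $F$ has degree at most $k$, then $F_A=0$ for $|A|>k$. Hence
$$\sum_l\|Q_lF\|_{L^2}^2=\sum_A|A|\,\|F_A\|_{L^2}^2\le k\|F\|_{L^2}^2 .\tag{12}$$

Let $V_l=\mathbb EX_l^*X_l$. Since $P_lF$ is independent of $X_l$, Jensen's inequality gives
$$\sum_l\|X_lP_lF\|_{L^2}^2=\sum_l\mathbb E\big[(P_lF)^*V_l(P_lF)\big]\le\sum_l\mathbb E[F^*V_lF]\le\sigma^2\|F\|_{L^2}^2 .\tag{13}$$
The same bound holds with $X_l^*$ in place of $X_l$.

Let $F$ and $F'$ have degree at most $k$. Since $X_l$ is centered, $\langle P_lF',X_lP_lF\rangle=0$. Therefore
$$\langle F',SF\rangle=\sum_l\Big(\langle Q_lF',X_lP_lF\rangle+\langle X_l^*P_lF',Q_lF\rangle+\langle Q_lF',X_lQ_lF\rangle\Big).$$
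By Cauchy–Schwarz, (12), and (13), the modulus is at most $(2\sqrt k\sigma+k\beta)\|F'\|_{L^2}\|F\|_{L^2}$. Taking $F'=SF$ proves (11).

**Step 3: words.** Let $k\le r/(8\nu)$. Then $2\sqrt k\sigma+k\beta\le9\sqrt{k\nu/r}$ and $9\sqrt{k\nu/r}+\tau\le4$.

Apply the factors of $\Pi$ to $v$ one at a time. By (10) and (11), each factor multiplies the conditional $L^2$ norm by at most
$$(1+|T-1|)\big(9\sqrt{k\nu/r}+\tau\big)+|T-1|\le9\sqrt{k\nu/r}+\tau+5|T-1| .$$
Removing the conditioning and using Minkowski's inequality gives
$$\|\Pi v\|_{L^2}\le\Big(9\sqrt{k\nu/r}+\tau+5\|T-1\|_{L^{2k}}\Big)^k .$$
The lemma follows from (F3) and $\nu\ge1$. ∎

## Appendix C. Proof of Lemma 11 (The Local Remainder)

Let $K=\lceil\log_2m\rceil+2$, so that $K\le3\Lambda$. Put $\psi_k=C_1(\sqrt{k\nu/s}+\tau)$. For $C_0$ large enough, (4), (8), and Lemma 10 give
$$K\le\frac s{8\nu},\qquad\psi_K\le\frac14,\qquad\mathbb P(\mathcal G^c)\le\frac\delta{4m^2}.$$

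**Step 1: expansion.** On $\mathcal G$, expand the inverses in (3) in Neumann series. The term of degree zero is $I$, and the term of degree one is $\operatorname{Re}[-E+(E-Y)]=-Y$. Thus $R=\sum_{k\ge2}R^{(k)}$, where
$$R^{(k)}=(-1)^k\operatorname{Re}\Big[E^k-\sum_{l=0}^{k-1}Y^l(E-Y)Y^{k-1-l}\Big].$$
These polynomials are also defined outside $\mathcal G$.

Each $R^{(k)}$ is a linear combination of words of length $k$, with coefficients of total absolute value at most $2k+1$. Moreover,
$$\sum_{k\ge2}(2k+1)\,4^{2-k}=\tfrac{68}9<8 .\tag{14}$$
In particular, $\|D\|\le\frac12$.

Let $\Pi$ be a word of length $k\ge q$, where $q\le s/(8\nu)$. On $\mathcal G$, its leftmost $k-q$ factors each have norm at most $\frac14$. Applying Lemma 10 to the other $q$ factors gives
$$\|\mathbf 1_{\mathcal G}\,\Pi v\|_{L^2}\le4^{q-k}\psi_q^q .\tag{15}$$

**Step 2: higher moments.** Suppose $2p\le s/(8\nu)$. On $\mathcal G$, we can write $R^p=\sum_\Pi c_\Pi\Pi$, an absolutely convergent series over words of length $|\Pi|\ge2p$. By (14), $\sum_\Pi|c_\Pi|4^{2p-|\Pi|}\le8^p$. Using (15) with $q=2p$,
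$$\|\mathbb ED^p\|\le8^p\psi_{2p}^{2p}\le\big(32C_1^2(p\nu/s+\tau^2)\big)^p .$$
If $2p>s/(8\nu)$, the right side exceeds $1$, and the same final bound follows from $\|D\|\le\frac12$.

**Step 3: the mean.** Decompose
$$\mathbb ED=\sum_{k=2}^K\mathbb ER^{(k)}-\sum_{k=2}^K\mathbb E\big[R^{(k)}\mathbf 1_{\mathcal G^c}\big]+\sum_{k>K}\mathbb E\big[R^{(k)}\mathbf 1_{\mathcal G}\big].\tag{16}$$

For the first sum, Lemma 9 shows that the terms $Y^l(E-Y)Y^{k-1-l}$ have mean zero, and that
$$\mathbb ER^{(k)}=(-1)^k\operatorname{Re}\,\mathbb EE_{(N)}^k .$$
Apply Lemma 10 with $r=N$. Since $\nu/N\le2\tau^2$ and $C_1(\sqrt{k\nu/N}+\tau)\le\frac14$,
$$\|\mathbb ER^{(k)}\|\le4^{2-k}C_1^2\big(\sqrt{k\nu/N}+\tau\big)^2\le6C_1^2\,k\,4^{2-k}\tau^2 .$$

For the other two sums, note that (8) implies
$$\psi_k^2/m\le2C_1^2(k\nu/n+\tau^2)\le4C_1^2k\tau^2 .$$
By Cauchy–Schwarz and Lemma 10, the $k$-th term of the second sum has norm at most
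$$(2k+1)\,\psi_k^k\,\mathbb P(\mathcal G^c)^{1/2}\le(2k+1)\,4^{2-k}\,\psi_k^2/m .$$
By (15) with $q=2$, the third sum has norm at most
$$\sum_{k>K}(2k+1)\,4^{2-k}\psi_2^2\le C\,2^{-K}\psi_2^2\le C\psi_2^2/m .$$
Each sum in (16) therefore has norm at most $C\tau^2$. ∎

## Appendix D. Proof of Lemma 12 (Averaging)

Let $0<\vartheta\le1/(4ea)$. We have $(ap+b)^p\le(2ap)^p+(2b)^p$ and $p^p\le e^pp!$. Therefore
$$\big\|\mathbb E_{i-1}e^{\pm\vartheta D_i}\big\|\le1+\vartheta b+\sum_{p\ge2}\Big((2ea\vartheta)^p+\frac{(2b\vartheta)^p}{p!}\Big)\le e^{2b\vartheta}+8e^2a^2\vartheta^2\le e^{\varphi},$$
where $\varphi=2b\vartheta+8e^2a^2\vartheta^2$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$. Applying it successively to $D_h,\dots,D_1$, as in [21], gives
$$\mathbb E\operatorname{tr}\exp\Big(\pm\vartheta\sum_iD_i\Big)\le d\,e^{m\varphi}.$$
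By Markov's inequality for both signs, with probability at least $1-\delta/4$,
$$\Big\|\sum_iD_i\Big\|\le2bm+8e^2a^2\vartheta m+\frac{\log(8d/\delta)}\vartheta .$$
Choose $\vartheta=\min\{1,\sqrt{\lambda/m}\}/(4ea)$ and use $\log(8d/\delta)\le3\lambda$. ∎

## Appendix E. Proof of Theorem 7 (Lower Bound)

If two data sets exchange the blocks of some workers, the sum of the two outputs of an averaging rule does not change. The sum of the two inverse Hessians does change, because inversion is strictly convex. We arrange the exchange so that the rule is likely to be accurate on all four data sets.

**Step 1: the distributions.** Put
$$q=\frac2{\mu d},\qquad q_0=1-dq\ge\frac34,\qquad z=\frac18\max\Big\{\sqrt{\frac\lambda m},\frac\lambda m\Big\},\qquad a=\sqrt{\frac z{sq}} .$$
The hypothesis on $s$ gives $a\le\frac14$.

Under $P_0$, a row equals each basis vector $e_1,\dots,e_d$ with probability $q$, and equals $0$ with probability $q_0$. The law $P_{k,\pm}$ is the same, except that $e_k$ has probability $q(1\pm a)$ and $0$ has probability $q_0\mp aq$.

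A random partition of i.i.d. rows consists of $m$ independent blocks of i.i.d. rows. We therefore view a data set $X$ as a list of $m$ blocks.

Let $h_k(X)$ be the number of rows equal to $e_k$, divided by $nq$. Then $H=q\operatorname{diag}(h_1,\dots,h_d)$. If every $h_k\ge\frac12$, then $X$ has rank $d$ and coherence at most $\mu$.

Let $O_k(X)=q\,e_k^Tp(e_k)$ be the rescaled output of the rule. Accuracy at $g=e_k$ implies $|O_k-1/h_k|\le\alpha/h_k$. Call $(X,\zeta)$ *good* if
$$h_k\ge\tfrac12\quad\text{and}\quad|O_k-1/h_k|\le2\alpha\qquad\text{for all }k,$$
and *bad* otherwise.

Under $P_0^{\otimes n}$ or any $P_{k,\pm}^{\otimes n}$, Chernoff's bound gives $\mathbb P(h_l<\frac12)\le e^{-nq/24}\le\delta/d$ for each $l$. So $(X,\zeta)$ is bad with probability at most $2\delta$ under each of these laws.

**Step 2: the rule is also accurate under a mixture.** Define
$$Q_k=\big(\tfrac12P_{k,+}^{\otimes s}+\tfrac12P_{k,-}^{\otimes s}\big)^{\otimes m},\qquad Q=\frac1d\sum_{k=1}^dQ_k .$$
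Let $\mathcal L_k$ and $\mathcal L$ be their densities with respect to $P_0^{\otimes n}$, and let $\mathbb E_0$ denote expectation under the null law.

The density of $P_{k,\pm}$ with respect to $P_0$ is $1\pm u_k$, where $u_k=a\mathbf 1_{\{e_k\}}-\frac{aq}{q_0}\mathbf 1_{\{0\}}$. Set
$$\rho_{kl}=\mathbb E_0[u_ku_l]=a^2q\,\mathbf 1_{k=l}+a^2q^2/q_0 .$$
Then $s\rho_{kk}\le2z$, and $s\rho_{kl}\le2z/d$ for $k\ne l$. By independence,
$$\mathbb E_0[\mathcal L_k\mathcal L_l]=\Big(\frac{(1+\rho_{kl})^s+(1-\rho_{kl})^s}2\Big)^m\le\cosh(s\rho_{kl})^m .$$

Since $\log\cosh y\le\min\{y^2/2,\,y\}$ for $y\ge0$, we have $\cosh(2z)^m\le e^{\lambda/4}$. Convexity of $\log\cosh$ then gives $\cosh(2z/d)^m\le e^{\lambda/(4d)}$. Hence
$$\mathbb E_0\mathcal L^2\le\frac1d\Big(\frac d\delta\Big)^{1/4}+\Big(\frac d\delta\Big)^{1/(4d)}\le3\delta^{-1/4}.$$
By Cauchy–Schwarz, $(X,\zeta)$ is bad under $Q$ with probability at most $\sqrt6\,\delta^{3/8}$.

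**Step 3: the exchange.** Draw $k$ uniformly from $[d]$. Given $k$, draw independent data sets $X^+\sim P_{k,+}^{\otimes n}$ and $X^-\sim P_{k,-}^{\otimes n}$. Also draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_m$, and let $\bar\varepsilon$ be their mean.

Let $U$ take its $i$-th block from $X^{\varepsilon_i}$, and let $V$ take its $i$-th block from $X^{-\varepsilon_i}$. Each of $U$ and $V$ has law $Q$. Run the rule on all four data sets with the same seed.

Write $h^+,h^-,h^U,h^V$ for the four values of $h_k$. Both $O_k$ and $h_k$ are sums over blocks, so
$$O_k(X^+)+O_k(X^-)=O_k(U)+O_k(V),\qquad h^++h^-=h^U+h^V .\tag{17}$$

Given $k$ and the signs, $h^\pm$ has mean $1\pm a$, while $h^U$ and $h^V$ have means $1\pm a\bar\varepsilon$. Each has variance at most
$$\frac2{nq}=\frac{2a^2}{mz}\le\frac{16a^2}{\sqrt{m\lambda}} .$$

Consider the event on which the following three conditions hold:

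- all four data sets are good;
- $|\bar\varepsilon|\le\frac45$;
- each of the four values of $h_k$ is within $a/20$ of its conditional mean.

By Steps 1 and 2 and Chebyshev's inequality, this event fails with probability at most
$$4\delta+2\sqrt6\,\delta^{3/8}+\frac{25}{16m}+\frac{25600}{\sqrt{m\lambda}} .$$
For $m\ge2$ and $\delta\le10^{-5}$, the first three terms sum to less than $0.85$. The total is therefore below $1$ when $m\lambda\ge C$. Fix an outcome in the event.

**Step 4: convexity.** By (17), we can write $h^\pm=\bar h\pm A$ and $(h^U,h^V)=(\bar h+A',\bar h-A')$. For our outcome,
$$A\ge0.95\,a,\qquad|A'|\le0.85\,a,\qquad\bar h\le\tfrac{81}{80}.$$
Consequently,
$$\frac1{h^+}+\frac1{h^-}-\frac1{h^U}-\frac1{h^V}=\frac{2\bar h\,(A^2-A'^2)}{(\bar h^2-A^2)(\bar h^2-A'^2)}\ge\frac{2(A^2-A'^2)}{\bar h^3}\ge\frac{a^2}3 .$$
All four data sets are good, so the first identity in (17) bounds the left side by $8\alpha$. We conclude that
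$$\alpha\ge\frac{a^2}{24}=\frac{\mu d}{384\,s}\max\Big\{\sqrt{\frac\lambda m},\frac\lambda m\Big\},$$
which proves the theorem with $c=1/768$. ∎
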